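# On the Area Bound for Maximal Local Disparity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric $\mathrm{MCDP}(\epsilon)$ measures the largest violation of demographic parity that persists throughout a neighborhood of decision thresholds. Jin, Li and Feng (2024) give five properties of this metric, the main one being that it controls the area between the CDFs of the two groups. Their argument for this bound requires (i) *separate treatments* of small and large Lipschitz constants, (ii) a *constrained optimization* over the widths and heights of the excursions of the disparity curve, and (iii) a reduction through *auxiliary CDFs*. We prove the full theorem, with the same constants, without any of these steps. The idea is to add up the increments of all excursions before integrating, which turns both cases of the bound into the single integral $\epsilon\int_0^1\min\{Lt,2\}\,\mathrm dt$. An explicit example shows that the constants are optimal.

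## 1. Introduction

Demographic parity holds when a classifier's scores have the same distribution in each group. Its violation can be read from the gap $\Delta F$ between the **C**umulative **D**istribution **F**unctions (CDFs) of the groups. Integrating this gap gives the **A**rea **B**etween **C**DF **C**urves (ABCC) of Han et al. (2023). Since an integral can hide a large gap near one threshold, Jin et al. (2024) introduced $\mathrm{MCDP}(\epsilon)$, the highest level that $\Delta F$ maintains on a whole $\epsilon$-neighborhood.

Their main theorem (Theorem 3.1 there) gives four basic properties of the metric and one inequality: for Lipschitz $\Delta F$, the area exceeds $\mathrm{MCDP}(\epsilon)$ by at most an explicit multiple of $\epsilon$. Nearly all the difficulty lies in this inequality. The original argument, which is the only earlier one we know of, passes through twelve lemmas.

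That argument bounds the area of each excursion of $\Delta F$, and must then determine how the excursions can share the available width and probability mass. We reverse the order. We move the same fraction $t$ of the way into every half-excursion and add up the changes in $\Delta F$. The total is at most $Lt$ by the Lipschitz condition, and at most $2$ because each group has mass one. Integrating over $t$ finishes the proof.

This paper makes two contributions:

- We give a self-contained proof of all five properties. The area bound follows from one chain of inequalities, with no auxiliary lemma and no optimization.
- We show that the coefficient of $\epsilon$ is optimal for every Lipschitz constant.

## 2. Preliminaries

### 2.1. Score Distributions and Fairness Metrics

Let $f:\mathcal X\to[0,1]$ be a classifier, and let $s\in\{0,1\}$ be a group label taking each value with positive probability. Write $\mu_a$ for the law of $f(\boldsymbol x)$ given $s=a$. Demographic parity is the independence of $f(\boldsymbol x)$ and $s$, that is, $\mu_0=\mu_1$. For $y\in[0,1]$, put

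$$F_a(y)=\mu_a([0,y]),\qquad \Delta F(y)=|F_0(y)-F_1(y)|.$$

Atoms are allowed, so $\Delta F(0)$ may be positive, while $\Delta F(1)=0$ always holds. For $\epsilon\ge0$, the two metrics are

$$\mathrm{ABCC}=\int_0^1\Delta F(y)\,\mathrm dy,\qquad 
\mathrm{MCDP}(\epsilon)=\sup_{y_0\in[0,1]}\ \inf_{\substack{y\in[0,1]\\ |y-y_0|\le\epsilon}}\Delta F(y).\tag{1}$$

Jin et al. write a maximum and a minimum in Eq. (1). The definitions agree whenever those exist, and in particular when $\Delta F$ is continuous.

### 2.2. Discussions about the Previous Proof

**Case analysis and optimization.** Jin et al. (2024, Appendix A.1) first assume $\mathrm{MCDP}(\epsilon)=0$ and cut $[0,1]$ at zeros of $\Delta F$. They bound the pieces by triangles when $L\le2$ and by trapezoids when $L>2$. In the latter case they maximize the total area over all widths $\delta_i$ and heights $h_i$, using a relaxation and Lagrange multipliers. The terms $\delta_ih_i-h_i^2/L$ are not jointly concave, so stationarity alone does not certify a maximum, and this step needs further justification.

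**Auxiliary CDFs.** To handle $\mathrm{MCDP}(\epsilon)>0$, they move one CDF toward the other. Four more lemmas check that the modified pair satisfies the hypotheses of the zero case.

**Summary.** We keep two ideas from their proof: cutting at points of small disparity, and using both the Lipschitz condition and the unit mass of each group. Applying these constraints to all pieces at once makes the remaining steps unnecessary.

## 3. The Proposed Proof

This section states the results and explains the main step. Appendix A contains the complete proofs.

### 3.1. Theoretical Analysis of $\mathrm{MCDP}(\epsilon)$

**Theorem 3.1** (Properties of $\mathrm{MCDP}(\epsilon)$; Jin et al., 2024).

① *$\mathrm{MCDP}(\epsilon)$ lies in $[0,1]$, and for each $\epsilon<1$ every such value occurs.*

② *Demographic parity is equivalent to $\mathrm{MCDP}(0)=0$.*

③ *Replacing $f$ by $T\circ f$, with $T:[0,1]\to[0,1]$ monotone and invertible, leaves $\mathrm{MCDP}(0)$ unchanged.*

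④ *If $\epsilon\le\epsilon'$, then $\mathrm{MCDP}(\epsilon)\ge\mathrm{MCDP}(\epsilon')$.*

⑤ *If $\Delta F$ is $L$-Lipschitz on $[0,1]$, then for every $\epsilon\ge0$,*

$$\mathrm{ABCC}-\mathrm{MCDP}(\epsilon)\ \le\ \epsilon\int_0^1\min\{Lt,2\}\,\mathrm dt=
\begin{cases}\dfrac{\epsilon L}{2},&L\le2,\\[2mm] 2\epsilon\left(1-\dfrac1L\right),&L>2.\end{cases}\tag{2}$$

**Remarks.** The condition $\epsilon<1$ in ① is necessary: for $\epsilon\ge1$ every neighborhood contains $1$, so the metric vanishes. Property ③ includes decreasing transformations. Property ⑤ requires no regularity of $F_0$ or $F_1$ individually.

**Main step.** The set where $\Delta F>\mathrm{MCDP}(\epsilon)$ splits into intervals of length at most $\epsilon$, each with an endpoint outside the set. Let $d_i(t)$ be the absolute change in $\Delta F$ after moving from that endpoint across a fraction $t$ of the $i$-th interval. Then

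$$\mathrm{ABCC}-\mathrm{MCDP}(\epsilon)\le\epsilon\int_0^1\sum_i d_i(t)\,\mathrm dt,
\qquad \sum_i d_i(t)\le\min\{Lt,2\}.$$

The two cases in Eq. (2) only record whether $Lt$ reaches $2$ before $t=1$.

### 3.2. Tightness of the Bound

**Theorem 3.2** (Tightness). *For every $L\ge0$ and every $\epsilon=1/(2n)$ with $n$ a positive integer, there are score distributions for which $\Delta F$ is $L$-Lipschitz and equality holds in Eq. (2).*

**Remarks.** Hence no smaller function of $L$ can serve as the coefficient of $\epsilon$. The example realizes the triangles and equal trapezoids that appear in the estimates of Jin et al. It is not needed for Theorem 3.1.

## 4. Related Work

**Fairness Metrics and Probability Distances.** ABCC is the $1$-Wasserstein distance between the score distributions (Han et al., 2023), and $\mathrm{MCDP}(0)$ is their Kolmogorov distance, used as a fairness constraint by Agarwal et al. (2019). Properties ② and ③ are classical facts about the latter distance, and we claim no novelty for ①–④. Gibbs and Su (2002) survey inequalities among probability distances, and Ye et al. (2024) compare Wasserstein and Kolmogorov fairness measures. The neighborhood version of the metric and the bound in ⑤ are due to Jin et al. (2024).

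**Quadrature and Rearrangement.** Summing increments over all cells before integrating is the classical way to show that an equally spaced $n$-point Riemann sum on $[0,1]$ has error at most $V/n$ for a function of total variation $V$ (Pólya and Szegő, 1972, Part Two, Chapter 1). Korneichuk's $\Sigma$-rearrangement similarly superposes the bumps of a function into one profile (see Babenko et al., 2020). We apply this device to half-excursions rescaled to a common length, so that the Lipschitz condition and the mass constraint bound the same sum. None of these results is invoked in our proofs.

## 5. Conclusions and Future Work

The area bound for $\mathrm{MCDP}(\epsilon)$ follows from two estimates of one sum of increments, and this argument gives the optimal coefficient of $\epsilon$. Our equality examples have $\mathrm{MCDP}(\epsilon)=0$ and $1/(2\epsilon)$ an integer. A further question is the largest possible area for arbitrary prescribed values of $\epsilon$, $L$ and $\mathrm{MCDP}(\epsilon)$.

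## Impact Statement

This work makes an existing guarantee between two fairness metrics easier to verify. It introduces no new model or dataset.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

① The bounds follow from $0\le\Delta F\le1$. Given $m\in[0,1]$, let $\mu_0$ put all its mass at $1$, and let $\mu_1$ put mass $m$ at $0$ and the rest at $1$. Then $\Delta F=m$ on $[0,1)$. For $\epsilon<1$, the choice $y_0=0$ gives $\mathrm{MCDP}(\epsilon)=m$.

② The quantity $\mathrm{MCDP}(0)=\sup_y\Delta F(y)$ vanishes exactly when $F_0=F_1$, that is, when $\mu_0=\mu_1$.

③ Call the sets $[0,y]$, $[0,y)$ and their complements in $[0,1]$ *rays*. Then

$$\mathrm{MCDP}(0)=\sup_{R\text{ a ray}}|\mu_0(R)-\mu_1(R)|,$$

because complementation preserves the absolute difference, and a nonempty $[0,y)$ is an increasing union of intervals $[0,y_k]$. The preimage of a ray under a monotone $T$ is a ray, so $T$ cannot increase this supremum. Since $T$ is strictly monotone, each $[0,y]$ is the preimage of a ray, namely $[0,T(y)]$ or $[T(y),1]$. So $T$ cannot decrease it either.

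④ Increasing $\epsilon$ enlarges each neighborhood in Eq. (1), which cannot increase the infimum over it.

⑤ Write $g=\Delta F$, $M=\mathrm{MCDP}(\epsilon)$ and $U=\{y\in[0,1]:g(y)>M\}$. By continuity, the infima in Eq. (1) are attained. Thus every point of $[0,1]$ is within distance $\epsilon$ of a point of $[0,1]\setminus U$.

The set $U$ is relatively open and omits $1$. Its components, at most countably many, therefore have the form $(p,q)$ with $p,q\notin U$, or $[0,q)$ with $q\notin U$. Bisect those of the first form. Each resulting interval has one endpoint $z_i\notin U$, and its other endpoint $w_i$ is a midpoint or $0$. In either case $z_i$ is a point of $[0,1]\setminus U$ nearest to $w_i$. Hence the lengths $\ell_i=|w_i-z_i|$ satisfy $\ell_i\le\epsilon$. The intervals have disjoint interiors, so also $\sum_i\ell_i\le1$.

For $t\in[0,1]$, set

$$y_i(t)=z_i+t(w_i-z_i),\qquad d_i(t)=|g(y_i(t))-g(z_i)|.$$

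Then

$$\sum_i d_i(t)\le Lt\sum_i\ell_i\le Lt,
\qquad
\sum_i d_i(t)\le\sum_{a=0}^1\sum_i|F_a(y_i(t))-F_a(z_i)|\le2.\tag{3}$$

The first estimate is the Lipschitz condition. The second uses the triangle inequality and the fact that the increments of a CDF over intervals with disjoint interiors sum to at most $1$.

Since $g\le M$ outside $U$, and in particular at each $z_i$, we obtain

$$\begin{aligned}
\mathrm{ABCC}-M&\le\int_U(g(y)-M)\,\mathrm dy
=\sum_i\ell_i\int_0^1\big(g(y_i(t))-M\big)\,\mathrm dt\\
&\le\epsilon\int_0^1\sum_i d_i(t)\,\mathrm dt
\ \le\ \epsilon\int_0^1\min\{Lt,2\}\,\mathrm dt.
\end{aligned}$$

The sum and integral may be exchanged because all terms are nonnegative. The last integral equals $L/2$ if $L\le2$, and $\frac2L+2\left(1-\frac2L\right)=2\left(1-\frac1L\right)$ if $L>2$. ∎

### A.2. Proof of Theorem 3.2

On $[0,1]$, define the $L$-Lipschitz, piecewise linear function

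$$g(y)=\min\{L\operatorname{dist}(y,2\epsilon\mathbb Z),\,2\epsilon\}.$$

It consists of $n$ bumps of height $\epsilon\min\{L,2\}$. Its total rise and total fall therefore both equal $c=\min\{L/2,1\}\le1$. Consequently,

$$F_0(y)=(1-c)y+\int_0^y\max\{g'(u),0\}\,\mathrm du,\qquad
F_1(y)=(1-c)y+\int_0^y\max\{-g'(u),0\}\,\mathrm du$$

are continuous CDFs on $[0,1]$ with $F_0-F_1=g$. Every point is within $\epsilon$ of a zero of $g$, so $\mathrm{MCDP}(\epsilon)=0$. Integrating over the $2n$ half-bumps and using $2n\epsilon=1$ gives

$$\mathrm{ABCC}=2n\epsilon\int_0^1\min\{L\epsilon t,2\epsilon\}\,\mathrm dt=\epsilon\int_0^1\min\{Lt,2\}\,\mathrm dt.\qquad∎$$
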